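# The Price of Anarchy of Aggregate Lane Choice at Traffic Diverges with Bifurcating Lanes

Claude

*Autonomous unpublished manuscript*

## Abstract

A bifurcating lane serves two exits of a traffic diverge, and its users are delayed when vehicles bound for different exits mix on it. Li, Mehr and Horowitz modeled the resulting lane choice as a Wardrop equilibrium. We ask how inefficient this equilibrium can be. The answer is governed by one number, κ, which compares the shared and exclusive lane capacities of a diverge. For networks of such diverges and affine links, we prove that the price of anarchy is at most 4/(4−κ) if κ ≤ 2, and at most κ otherwise, provided the cross-congestion coefficients lie in an explicit range. The bound holds however strong the mixing penalty is. Under a sign condition that all symmetric lanes satisfy, it is tight for every diverge. For symmetric lanes, the coefficient range contains the published calibration and cannot be enlarged. With three lanes of equal capacity, the classical bound of 4/3 becomes 8/5. We also find the exact worst case for a single symmetric three-lane diverge with fixed exit demands, under a weaker restriction on the coefficients.

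## 1 Introduction

Freeway diverges are a persistent source of delay. A common design lets the middle lane feed either exit, so that its capacity can follow the demand. This flexibility has a price, because vehicles with different destinations obstruct one another and each driver ignores the delay imposed on the others. We first review work on lane choice at a single junction, and then work on the efficiency of selfish routing in networks.

At the junction level, aggregate lane choice has been described by Wardrop's conditions [1]. In [2], this approach is applied to bypassing at a diverge, and the equilibrium is compared numerically with the social optimum. In [3], a diverge with a bifurcating lane is modeled, with a mixing penalty proportional to the product of the two flows on that lane. Existence and a sufficient condition for uniqueness are established there, and the model is calibrated. That work is motivated by the congestion that bifurcating lanes cause, but it does not quantify the loss. More recently, in [4], autonomous vehicles are used to improve the equilibrium at a weaving ramp.

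At the network level, the loss is measured by the *price of anarchy*, the worst ratio of equilibrium cost to optimal cost. In [5], it is shown to be 4/3 for separable affine costs. In [6, 7], bounds are obtained for nonseparable costs with positive semidefinite Jacobians. In [8], a general bound is expressed through a single parameter of the cost functions. For class-dependent polynomial costs, the price of anarchy is unbounded in general [9]. The closest work to ours is [10], where the method of [8] is extended to mixed autonomy. For affine costs it yields the bound 4/(4−k), where k < 4 measures the asymmetry between two vehicle types. These results do not settle the model of [3]. Its Jacobian need not be positive semidefinite, and the parameter of [8] is infinite for it (see Section 3.2).

In this paper, we determine the price of anarchy of that model, for diverges with any number of exits in networks with affine links. Under conditions (W) and (S) of Section 2, it is an explicit function of a *sharing ratio* κ, and depends neither on the mixing penalty nor on the cross-congestion coefficients. In the worst case, a small mixed flow makes each shared lane as slow as its heavily loaded neighbors, so its capacity is wasted. The main task is to show that nothing worse can happen.

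The outer argument is the variational inequality, or smoothness, method [8, 11], and our lower bounds use a Pigou bypass as in [5]. The new step is a lane-by-lane inequality that uses the equilibrium conditions inside the diverge. We sum it over level sets of the exit costs, as in the standard proof of Cheeger's inequality. The ratio κ is a weighted relative of unique-neighbor expansion [12].

Section 2 sets up the model. Section 3 proves the network bounds and their sharpness. Section 4 treats the three-lane diverge of [3], including the case of fixed exit demands, and Section 5 concludes.

## 2 The Model

A diverge has an entry node, a finite set $I$ of exits and a finite set of lanes. A *feed-through* lane serves one exit, and a *bifurcating* lane serves two. Every exit is served by some lane. Each pair of a lane and an exit that it serves is an arc from the entry to that exit.

We use the costs of [3]. A feed-through lane with flow $x$ has cost $ax$, where $a=C^f>0$. A bifurcating lane with flows $x_1,x_2$ toward its two exits has costs

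$$J_i=a_ix_i+b_ix_j+\nu x_1x_2,\qquad a_i=C^b\lambda_i,\quad b_i=C^b\mu_i,\qquad \{i,j\}=\{1,2\}. \tag{1}$$

All coefficients are positive and may differ from lane to lane. We write $\underline a=\min(a_1,a_2)$.

Two conditions on a bifurcating lane will appear.

- **(W)** $\lambda_j/2\le\mu_i\le\sqrt{\lambda_j(\lambda_1+\lambda_2)}$ for $\{i,j\}=\{1,2\}$.
- **(S)** The numbers $\lambda_1-\mu_2$ and $\lambda_2-\mu_1$ are both positive, both negative or both zero.

Upper bounds will use (W), and lower bounds will use (S). A lane is *symmetric* if $\lambda_1=\lambda_2=\lambda$ and $\mu_1=\mu_2=\mu$. For such a lane, (S) is automatic and (W) reads $\lambda/2\le\mu\le\sqrt2\,\lambda$.

A network is a finite directed graph made of diverges and ordinary links, with fixed demands between finitely many origin–destination pairs. An ordinary link $e$ has cost $J_e=\alpha_ex_e+\beta_e$, where $\alpha_e,\beta_e\ge0$. We measure all flows in one fixed unit, since the flow through a diverge now depends on route choice. A single three-lane diverge with exit demands summing to one is exactly the model of [3].

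**Definition 1.** A feasible flow $\mathbf x$ is an *equilibrium* if every used path is a cheapest path for its origin–destination pair. The *social cost* is $S(\mathbf x)=\sum_ex_eJ_e(\mathbf x)$, summed over all arcs.

We call $1/a_i$ the *capacity* of a lane for exit $i$. It is the flow that the lane carries at unit cost when it is used for that exit alone. For a nonempty set $A\subseteq I$, we define two quantities.

- $U(A)$ is the total capacity of the lanes that serve exactly one exit in $A$, each counted with its capacity for that exit.
- $N(A)$ is the sum of $1/\underline a$ over the bifurcating lanes with both exits in $A$.

**Definition 2.** The *sharing ratio* of a diverge is

$$\kappa=1+\max_{\emptyset\ne A\subseteq I}\frac{N(A)}{U(A)}\in[1,\infty].$$

It is finite if, for example, every exit has a feed-through lane. Finally, let

$$g(\kappa)=\begin{cases}4/(4-\kappa),&1\le\kappa\le2,\\ \kappa,&\kappa\ge2.\end{cases}$$

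## 3 Equilibrium Properties

We begin with existence. We then bound the cost of every equilibrium, and show that the bound is tight. Uniqueness is never assumed.

### 3.1 Equilibrium Existence

The costs are continuous, so the following standard result applies.

**Proposition 1** ([13]). *A finite network with fixed feasible demands and continuous, possibly nonseparable, arc costs has an equilibrium.*

### 3.2 Equilibrium Efficiency

The method of [8, 10] requires the supremum of $(J(x)-J(y))\cdot y\,/\,(J(x)\cdot x)$ over nonnegative flows to be below one. On a bifurcating lane, take $x=(t,t)$ and $y=(\nu t^2/(2a_1),0)$. The numerator has order $t^4$ and the denominator has order $t^3$, so the supremum is infinite. The loss on such a lane must therefore be charged to other lanes.

We first prove two algebraic lemmas about one bifurcating lane. For $x,v\in\mathbb R_+^2$, put

$$m_i=a_ix_i+b_ix_j,\qquad r=\sqrt{a_1a_2},\qquad \Delta=2r-b_1-b_2,$$

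$$Q(v)=a_1v_1^2+a_2v_2^2+(b_1+b_2)v_1v_2,\qquad F(c)=\max_{v\ge0}\,\bigl(2c\cdot v-Q(v)\bigr).$$

In these two lemmas, $p\ge0$ is a free parameter, $c_i=m_i+p$ and $z_i=c_i/\sqrt{a_i}$. Condition (W) reads $a_j/2\le b_i\le\sqrt{a_j(a_1+a_2)}$. Together with the inequality of arithmetic and geometric means, it gives

$$h:=a_2+\tfrac12a_1-b_1\ge\max(0,\Delta),\qquad \Delta\le r,\qquad\Delta\le2r-\tfrac12a_1\le2a_2. \tag{2}$$

**Lemma 1.** *Under (W),*

$$a_1\,c\cdot x-(c_1^2-c_2^2)\ \ge\ \tfrac14a_1^2x_1^2+hx_2(a_1x_1+2p)\ \ge\ 0.$$

*Proof.* The left side expands to

$$\begin{aligned}&b_2^2x_1^2+(a_1a_2+a_2^2-b_1^2)x_2^2+\bigl(b_2(a_1+2a_2)-a_1b_1\bigr)x_1x_2\\&\qquad+p\bigl((2b_2-a_1)x_1+2hx_2\bigr).\end{aligned}\tag{3}$$

The coefficient of $x_2^2$ is nonnegative by (W). In the other terms, use $b_2\ge a_1/2$. ∎

In particular, if $c_1\ge c_2$, then

$$\max(z_1^2,z_2^2)\le\frac{c_1^2-c_2^2}{a_1}+\frac{c_2^2}{\underline a}\le c\cdot x+\frac{c_2^2}{\underline a}. \tag{4}$$

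When $\Delta>0$, a planner may gain from mixing the two classes. The next lemma controls this gain when $p$ is small.

**Lemma 2.** *Suppose that (W) holds, $\Delta>0$, $m_1\ge m_2>0$ and $p\le\frac23m_2$. Then $F(c)\le c\cdot x+c_2^2/\underline a$.*

*Proof.* Let $\theta=(b_1+b_2)/(2r)\in[\frac12,1)$. Choose $\{i,j\}=\{1,2\}$ with $z_i\ge z_j$, and let $\tau=\theta z_i/z_j\ge\theta$. Maximizing first over all real $v_i$ and then over $v_j\ge0$ gives

$$F(c)\le z_i^2+\frac{(1-\tau)_+^2}{1-\theta^2}\,z_j^2.$$

If $\tau\ge1$, then (4) finishes the proof. Otherwise $\frac12\le\theta\le\tau<1$, and hence

$$F(c)\le z_i^2+\tfrac23(1-\tau)z_j^2. \tag{5}$$

We will use $c_k\le\frac53m_k$ for $k=1,2$, the bound $p\le\frac25c_2$, and the identity

$$\frac{b_1c_1}{a_1}=\frac{b_1}{r}\,\frac{z_1}{z_2}\,c_2. \tag{6}$$

*Case (a): $z_2>z_1$.* Since $c_1\ge c_2$, we have $a_2<a_1$. Thus $z_2^2=c_2^2/\underline a$, and (W) gives $b_1\le\sqrt2\,r$. By (6), the last term of (5) is at most

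$$\frac{c_1^2}{3a_1}\le\frac59\,\frac{c_1m_1}{a_1}\le\frac59\bigl(c_1x_1+\sqrt2\,c_2x_2\bigr)\le c\cdot x.$$

*Case (b): $z_1\ge z_2$.* Take $i=1$, and write

$$z_1^2=c_1x_1+\frac{pc_2}{a_1}+\frac{b_1c_1}{a_1}x_2+\frac{p(c_1-c_2)}{a_1}.$$

Let $\rho=a_2/\underline a\ge1$. Then $b_1\le a_2+a_1/2\le(2\rho+1)b_2$, so (6) gives

$$\frac{b_1c_1}{a_1}=\frac{2b_1}{b_1+b_2}\,\tau c_2\le\frac{2\rho+1}{\rho+1}\,\tau c_2\le\Bigl(1+\frac\rho2\Bigr)\tau c_2.$$

Next, $c_1-c_2=(a_1-b_2)x_1+(b_1-a_2)x_2\le b_2x_1+a_1x_2/2$, so

$$\frac{p(c_1-c_2)}{a_1}\le c_2\Bigl(\frac25\,\frac{b_2x_1}{\underline a}+\frac{x_2}5\Bigr).$$

Finally, $c_2\le\frac53m_2$ gives

$$\frac23(1-\tau)z_2^2\le\frac{10}9(1-\tau)\,c_2\Bigl(\frac{b_2x_1}{\underline a}+x_2\Bigr).$$

Insert these three estimates into (5). The total coefficient of $c_2b_2x_1/\underline a$ is at most $\frac25+\frac59<1$. That of $c_2x_2$ is at most $1+\frac\rho2+\frac15<1+\rho$. Therefore

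$$F(c)\le c\cdot x+\frac{c_2(p+b_2x_1+a_2x_2)}{\underline a}=c\cdot x+\frac{c_2^2}{\underline a}.\qquad∎$$

Now fix an equilibrium $\mathbf x$, a feasible flow $\mathbf y$ and a number $s>0$. At a diverge, let $c_i$ be the least cost under $\mathbf x$ among its arcs to exit $i$. These arcs are parallel, so each used one costs exactly $c_i$.

For a lane $\ell$, let $x$, $y$ and $c$ denote the restrictions to that lane. Let $S_\ell$ be its contribution to the social cost, so that $S_\ell(x)=c\cdot x$. Define

$$\Phi_\ell=2s\,c\cdot y-s^2S_\ell(y).$$

For a feed-through lane, put $u_\ell=c^2/a$ and $n_\ell=0$. For a bifurcating lane, number its exits so that $c_1\ge c_2$, and put

$$u_\ell=\frac{c_1^2-c_2^2}{a_1},\qquad n_\ell=\frac{c_2^2}{\underline a}.$$

**Lemma 3.** *Every feed-through lane, and every bifurcating lane satisfying (W), has $u_\ell\le S_\ell(x)$ and*

$$\Phi_\ell\le S_\ell(x)+n_\ell+(s-2)_+\bigl(S_\ell(x)-u_\ell\bigr). \tag{7}$$

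*Proof.* On a feed-through lane, $c\le ax$, so $\Phi_\ell\le c^2/a\le S_\ell(x)$.

On a bifurcating lane, let $v=sy$ and $V=v_1+v_2$. Then

$$\Phi_\ell=2c\cdot v-Q(v)-\frac\nu s\,v_1v_2V.$$

If $x_2=0$, then $c_1\le a_1x_1$. Hence $u_\ell\le c_1^2/a_1\le S_\ell(x)$, and $\Phi_\ell\le c_1^2/a_1+c_2^2/a_2\le S_\ell(x)+n_\ell$.

Assume now that $x_2>0$. Then $c_2=J_2(x)$, and $c_1=J_1(x)$ unless $x_1=0$. Raising $c_1$ to $J_1(x)$ leaves $c\cdot x$ and $n_\ell$ unchanged, and can only increase $u_\ell$ and $\Phi_\ell$. We may thus assume that $c_i=m_i+p$, with $p=\nu x_1x_2$ and $m_1\ge m_2>0$. Lemma 1 gives $u_\ell\le S_\ell(x)$. For (7) there are three cases.

*Case (a): $\nu V\ge s\Delta$.* Put $\omega=\sqrt{a_1}v_1+\sqrt{a_2}v_2$, so that $Q(v)=\omega^2-\Delta v_1v_2$. Then

$$\Phi_\ell\le2\omega\max(z_1,z_2)-\omega^2\le\max(z_1^2,z_2^2),$$

and (4) applies.

*Case (b): $\nu V<s\Delta$ and $p\le\frac23m_2$.* Here $\Delta>0$ and $\Phi_\ell\le F(c)$, so Lemma 2 applies.

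*Case (c): $\nu V<s\Delta$ and $p>\frac23m_2$.* Here $\Delta>0$ and $pV\le s\Delta x_1x_2$. Lemma 2, with its free parameter set to zero, gives

$$\Phi_\ell\le F(m)+2pV\le m\cdot x+\frac{m_2^2}{\underline a}+2s\Delta x_1x_2. \tag{8}$$

We have $m_2\ge a_1x_1/2+a_2x_2\ge r\sqrt{2x_1x_2}$ and $\underline a\le r$. Using $\Delta\le r$, we obtain

$$\begin{aligned}S_\ell(x)+n_\ell-m\cdot x-\frac{m_2^2}{\underline a}&=p(x_1+x_2)+\frac{2pm_2+p^2}{\underline a}\\&\ge\Bigl(\frac{4\sqrt2}3+\frac{32}9\Bigr)rx_1x_2\ \ge\ 4\Delta x_1x_2.\end{aligned}\tag{9}$$

Also $2p\ge\frac23a_1x_1+\frac43a_2x_2$. Lemma 1 and (2) then give

$$a_1\bigl(S_\ell(x)-u_\ell\bigr)\ge\tfrac14a_1^2x_1^2+\tfrac23\Delta^2x_2^2+\tfrac53a_1\Delta x_1x_2\ge2a_1\Delta x_1x_2. \tag{10}$$

Since $2s\le4+2(s-2)_+$, inequalities (8)–(10) imply (7). ∎

It remains to pay for the terms $n_\ell$. This is where the layout of the lanes enters.

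**Lemma 4.** *At a diverge with sharing ratio at most $\kappa<\infty$, we have $\sum_\ell n_\ell\le(\kappa-1)\sum_\ell u_\ell$.*

*Proof.* For $t\ge0$, let $A_t=\{i:c_i^2>t\}$, and set $U(\emptyset)=N(\emptyset)=0$. A bifurcating lane contributes $1/\underline a$ to $N(A_t)$ when $t<c_2^2$. It contributes $1/a_1$ to $U(A_t)$ when $c_2^2\le t<c_1^2$. A feed-through lane contributes $1/a$ to $U(A_t)$ when $t<c^2$. Hence

$$\sum_\ell n_\ell=\int_0^\infty N(A_t)\,dt\le(\kappa-1)\int_0^\infty U(A_t)\,dt=(\kappa-1)\sum_\ell u_\ell.\qquad∎$$

**Theorem 1.** *Suppose that all bifurcating lanes of a network satisfy (W), and that all its diverges have sharing ratio at most $\kappa\in[1,\infty)$. Then every equilibrium $\mathbf x$ and every feasible flow $\mathbf y$ satisfy*

$$S(\mathbf x)\le g(\kappa)\,S(\mathbf y).$$

*If $\beta_e=0$ on all ordinary links, then $S(\mathbf x)\le\kappa S(\mathbf y)$.*

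*Proof.* Take $s=\max(2,\kappa)$ for the first claim, and $s=\kappa$ for the second. In both cases $(s-2)_+\le\kappa-1$. By Lemmas 3 and 4, each diverge satisfies

$$\sum_\ell\Phi_\ell\le\sum_\ell S_\ell(x)+(\kappa-1)\sum_\ell u_\ell+(\kappa-1)\sum_\ell\bigl(S_\ell(x)-u_\ell\bigr)=\kappa\sum_\ell S_\ell(x).$$

On an ordinary link, $s\ge2$ or $\beta_e=0$, so

$$2sJ_e(\mathbf x)y_e-s^2J_e(\mathbf y)y_e\le\alpha_ex_e^2+s(2-s)\beta_ey_e\le\kappa J_e(\mathbf x)x_e.$$

Take any path used by $\mathbf y$, and move it to a cheapest lane for its exit at each diverge. Under $\mathbf x$, the new path costs at least the equilibrium cost of its origin–destination pair. Summing over paths gives

$$S(\mathbf x)\le\sum_{e\text{ ordinary}}J_e(\mathbf x)y_e+\sum_\ell c\cdot y.$$

Combining the three displays gives $2sS(\mathbf x)-s^2S(\mathbf y)\le\kappa S(\mathbf x)$. Thus $S(\mathbf x)\le\frac{s^2}{2s-\kappa}S(\mathbf y)$, which proves both claims. ∎

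Even without (W), a finite κ gives a bound independent of $\nu$. Let $M$ be the largest of $a_1,a_2,b_1,b_2$ on a bifurcating lane, and let $X=x_1+x_2$ and $p=\nu x_1x_2$. The reductions in the proof of Lemma 3 give $a_1u_\ell\le2MX(MX+p)$, while $S_\ell(x)\ge\underline aX^2/2+pX$. Hence $u_\ell\le KS_\ell(x)$, where $K\ge1$ bounds $4M^2/\underline a^2$ on all such lanes. Since always $\Phi_\ell\le u_\ell+2n_\ell$, the same proof gives the bound $g\bigl((2\kappa-1)K\bigr)$.

### 3.3 Tightness of the Bounds

For a diverge $D$, let $P(D)$ be the supremum of the ratio of equilibrium cost to optimal cost, over all networks whose diverges are copies of $D$, all demands and all equilibria. Let $P_0(D)$ be the same supremum over networks with all $\beta_e=0$. The coefficients of $D$, including every $\nu$, are held fixed.

**Theorem 2.** *Let $D$ have sharing ratio κ, and let its bifurcating lanes satisfy (S). Then $P_0(D)\ge\kappa$ and $P(D)\ge g(\kappa)$. If they also satisfy (W), then*

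$$P_0(D)=\kappa,\qquad P(D)=g(\kappa).$$

*Proof.* Let $A$ attain the maximum in Definition 2, and write $U=U(A)$ and $N=N(A)$. Take the entry of $D$ as the origin. Join the exits in $A$, and no others, to one destination by links of cost zero.

Fix $t>0$. On each lane with exactly one exit $i$ in $A$, send $t/a_i$ toward that exit. On each lane with both exits in $A$, use (S) to choose $\xi_1,\xi_2>0$ with

$$(a_1-b_2)\xi_1=(a_2-b_1)\xi_2.$$

Along the ray $x=\sigma\xi$, the two costs coincide, start at zero and are at least $\nu\sigma^2\xi_1\xi_2$. They therefore equal $t$ for some $\sigma=O(\sqrt t)$, and we send this flow.

All paths now cost $t$. We have an equilibrium with demand $d=tU+O(\sqrt t)$, where $d\ge tU$ and $d>0$. Its social cost is $td$.

For comparison, reserve each lane with both exits in $A$ for an exit with the smaller $a_i$. Splitting the demand in proportion to the capacities then costs $d^2/(U+N)$. The ratio $t(U+N)/d$ tends to κ as $t\to\infty$, also when $U=0$. Hence $P(D)\ge P_0(D)\ge\kappa$.

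If $\kappa<2$, add a bypass of constant cost $t$ from the origin to the destination. The original flow is still an equilibrium. A planner can send $t(U+N)/2\le d$ through the diverge as above, and the rest along the bypass. This costs $td-\kappa Ut^2/4$, so the ratio tends to $4/(4-\kappa)$.

The matching upper bounds are Theorem 1. ∎

Without the bypass, the comparison flow is itself the equilibrium of the restriped diverge. Removing lane options can thus improve the equilibrium by a factor approaching κ, a form of Braess's paradox [14]. This happens in one fixed network as the demand grows. By contrast, for separable polynomial costs the price of anarchy tends to one in heavy traffic [15].

We next show that (W) is the exact range for Theorem 1 when $\lambda_1=\lambda_2$.

**Theorem 3.** *Let $\ell$ be a bifurcating lane with $\lambda_1=\lambda_2$ that violates (W). Then $\ell$ belongs to a three-exit diverge $D$ with $\kappa=3/2$ and $P(D)>8/5=g(\kappa)$, whose only other bifurcating lane satisfies (W).*

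*Proof.* Scale costs so that $a_1=a_2=1$. After relabeling, either $b_1>\sqrt2$ or $b_2<1/2$. In the first case take $x=(0,1)$. In the second take $x=(t^2,t)$ with $t$ large. With $p=\nu x_1x_2$, expression (3) is negative: it equals $2-b_1^2$ in the first case, and $\nu(2b_2-1)t^5+O(t^4)$ in the second. So the costs $c_i=J_i(x)$ satisfy $S_\ell(x)<c_1^2-c_2^2$.

Give each of the exits 1, 2, 3 a feed-through lane of capacity 3. Let $\ell$ serve exits 1 and 2. Let a symmetric lane $\ell'$, with $\lambda=\mu$ and capacity $7/2$, serve exits 1 and 3. The sets with $N>0$ are $\{1,2\}$, $\{1,3\}$ and $\{1,2,3\}$. Their ratios $N/U$ are $2/19$, $1/2$ and $1/2$, so $\kappa=3/2$.

Put $x$ on $\ell$, and put $3c_1,3c_2,3c_1$ on the feed-through lanes. Put $(\varepsilon,\varepsilon)$ on $\ell'$, and choose its penalty coefficient so that its cost is $c_1$. Join exits 1 and 3 to one destination and exit 2 to another, at cost zero. Add bypasses from the entry to these destinations, with constant costs $c_1$ and $c_2$. This flow is an equilibrium for the demands it carries, and for small $\varepsilon$ its cost is less than $7c_1^2+2c_2^2$.

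Now reserve both bifurcating lanes for exit 1. Load every lane until its cost is half that of the corresponding bypass. This uses flows $\frac{21}4c_1\le6c_1$ and $\frac32c_2\le3c_2$, and the remaining demand takes the bypasses. The saving is

$$\tfrac14\bigl(\tfrac{21}2c_1^2+3c_2^2\bigr)=\tfrac38(7c_1^2+2c_2^2).$$

This exceeds $3/8$ of the equilibrium cost, so $P(D)>8/5$. ∎

## 4 Case Studies

### 4.1 Standard Layouts in a Network

The diverge of [3] has one feed-through lane for each of two exits, and one bifurcating lane. Its sharing ratio is

$$\kappa=1+\frac{C_1^fC_2^f}{(C_1^f+C_2^f)\,C^b\min(\lambda_1,\lambda_2)}.$$

The calibration in [3] is $C_1^f=C_2^f=C^b=1.45$, $\lambda=0.87$, $\mu=0.69$ and $\nu=1$. It satisfies (W) and (S), so $P_0\approx1.575$ and $P\approx1.649$.

More generally, take $k$ exits in a row, each with one feed-through lane, and one bifurcating lane between each pair of neighbors. Suppose that all capacities are equal and that (W) and (S) hold. A set of $j$ exits has $N/U\le(j-1)/j$, with equality for the full set. Hence

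$$\kappa=2-\frac1k,\qquad P=\frac{4k}{2k+1}.$$

This is the classical $4/3$ for $k=1$, and $8/5$ for three lanes. It stays below 2 for every $k$.

### 4.2 A Single Diverge with Fixed Exit Demands

We now return to the original setting of [3], with demands $q_1+q_2=1$ and no route choice. We take $C_1^f=C_2^f=C^f$ and a symmetric bifurcating lane. Scale costs so that $C^f=1$. The bifurcating lane then has $a=C^b\lambda/C^f$ and $b=C^b\mu/C^f$, and we put $B=1+a$. We assume only $b\le B$, which is implied by the uniqueness condition of [3]. This does not require (W), and for $a\le1+\sqrt2$ it is weaker than (W). For larger $a$, neither condition implies the other, so the comparison in the abstract holds only for $a\le1+\sqrt2$.

**Theorem 4.** *For this diverge with $b\le B$, the supremum over demands, over $\nu>0$ and over equilibria of the ratio of equilibrium cost to optimal cost is*

$$R=\begin{cases}1+\dfrac1{1+2a},&b\ge\frac12,\\[3mm]1+\dfrac{\sqrt{b^2+aB}-b}{2a(B-b)},&b<\frac12.\end{cases}$$

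*The supremum is unchanged if the optimum is replaced by the equilibrium obtained by reserving the middle lane for the busier exit.*

*Proof.* Let $x$ and $y$ be the flows on the bifurcating lane in an equilibrium and in any feasible assignment. Put $X=x_1+x_2$, $p=\nu x_1x_2$ and $m_i=ax_i+bx_j$. We have $S(y)=S_0(y)+\nu y_1y_2(y_1+y_2)$, where

$$S_0(y)=\sum_i(q_i-y_i)^2+a(y_1^2+y_2^2)+2by_1y_2$$

is convex because $b\le B$.

At equilibrium, $q_i-x_i\le m_i+p$, with equality if $x_i>0$. Indeed, an empty feed-through lane costs zero, so it is used whenever $q_i>0$. If $p=0$, these are the optimality conditions for $S_0$, and $x$ is optimal.

Assume that $p>0$. Then $\nabla S_0(x)=-2p(1,1)$. With $w=y-x$, the saving $\Gamma=S(x)-S(y)$ is

$$\Gamma=pX+2p(w_1+w_2)-B(w_1^2+w_2^2)-2bw_1w_2-\nu y_1y_2(y_1+y_2).$$

We claim that

$$\Gamma\le G:=\frac{p^2}B+p\xi,\qquad\text{where }\xi=\begin{cases}X,&b\ge\frac12,\\ \max(x_1,x_2),&b<\frac12.\end{cases}\tag{11}$$

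If $w\ge0$, then $\nu y_1y_2\ge p$, so $\Gamma\le\sum_i(pw_i-Bw_i^2)\le p^2/(2B)$. If some $w_j<0$, maximizing the quadratic part over the other coordinate $w_i$ gives

$$\Gamma\le\frac{p^2}B+pX-2p\Bigl(1-\frac bB\Bigr)|w_j|-\nu y_1y_2(y_1+y_2). \tag{12}$$

This proves (11) for $b\ge\frac12$. For $b<\frac12$, write $y_k=\sigma_kx_k$ and consider two cases.

*Case (a): $w_j<0\le w_i$.* The two terms subtracted in (12) sum to at least $p\bigl((1-\sigma_j)x_j+\sigma_jx_i\bigr)\ge p\min(x_1,x_2)$.

*Case (b): $w_1,w_2<0$.* Let $\sigma=\sigma_1+\sigma_2$. Since $\sigma_1\sigma_2\ge\sigma-1$, the formula for $\Gamma$ gives

$$\Gamma\le pX-p\min(x_1,x_2)(4-3\sigma+\sigma^2)\le p\max(x_1,x_2).$$

This proves (11). Next, observe that

$$S(x)=\sum_i(m_i+p)^2+m\cdot x+pX.$$

If $b\ge\frac12$, then $S(x)\ge2p^2+(2a+2b+1)pX\ge2BG$. Hence $S(x)/S(y)\le2B/(2B-1)=R$.

If $b<\frac12$, dropping the smaller coordinate of $x$ gives

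$$S(x)\ge\Sigma:=(a\xi+p)^2+(b\xi+p)^2+a\xi^2+p\xi.$$

Put $\bar q_1=B\xi+p$, $\bar q_2=b\xi+p$ and $t=\bar q_2/\bar q_1$. Direct expansion gives $\Sigma-G=\frac aB\bar q_1^2+\bar q_2^2$, so

$$\frac{S(x)}{S(y)}\le\frac\Sigma{\Sigma-G}=1+\frac{Bt-b}{(B-b)(a+Bt^2)}.$$

The right side is largest at $t^*=(b+\sqrt{b^2+aB})/B$, where it equals $R$. Since $b<\frac12$, we have $b/B<t^*<1$.

For tightness, fix $\xi\ge0$ and $p>0$, and define $G,\Sigma,\bar q_i$ from them by the same formulas. Set

$$x=(\xi+\varepsilon,\varepsilon),\qquad\nu=\frac p{x_1x_2},\qquad q_i=x_i+m_i+p.$$

This is an equilibrium with $q_1\ge q_2$. As $\varepsilon\to0$, we have $q_i\to\bar q_i$ and $S(x)\to\Sigma$. Reserving the middle lane for exit 1 gives the equilibrium cost $\frac aBq_1^2+q_2^2\to\Sigma-G$. The limiting ratio is $R$ if we take $\xi=0$ when $b\ge\frac12$, and choose $\xi/p$ so that $t=t^*$ otherwise. Finally, dividing all flows by $q_1+q_2$ and multiplying $\nu$ by the same number normalizes the demand and preserves the ratio. ∎

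The calibrated values of $a$ and $b$ give $R\approx1.365$. This worst case needs a much stronger mixing penalty than the calibrated one.

Whether a given diverge should be restriped can be read from flow counts. At $q_1=q_2=\frac12$, the equilibrium cost is $\frac12(1-X)$, and the restriped cost is $\frac12-\frac1{4B}$. Restriping therefore helps exactly when the bifurcating lane carries less than a fraction $1/(2B)$ of the traffic. For the calibration of [3], this threshold is 26.7% and the equilibrium share is about 37%, so the bifurcating lane is beneficial there.

## 5 Conclusion and Future Work

We determined the worst-case inefficiency of selfish lane and route choice in networks of affine links and diverges with bifurcating lanes. Under (W) and (S), it equals $g(\kappa)$, which depends only on the lane layout and capacities. For lanes with $\lambda_1=\lambda_2$, condition (W) cannot be relaxed. We also solved the symmetric three-lane diverge with fixed exit demands when $b\le1+a$. The exact network value outside (W) or (S) remains open. It would also be useful to measure the mixing penalty in heavy traffic, where the worst cases of the model arise.
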